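# OPTIMAL SUB-NETWORKS AND HARD PHASES IN HETEROGENEOUS NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which part of a heterogeneous network matters for community detection, and when its information can be extracted by fast methods. We work with blockmodels that have a fixed number of node types, each holding a positive share of the nodes. First, take planted partition links with $K$ blocks and degrees of order $K\log K$, and let the network size and then $K$ grow. Except at finitely many densities, the recoverable types form a core that is found by a minimum cut. The core can be clustered almost perfectly on its own, and almost nothing outside it can be clustered by any method. Second, take a sparse degree-corrected model in which degrees carry no block information and linked types have positive link probabilities. Each type has an index $\gamma_t$ that depends only on its degree law, and equals $\beta-2$ for a Pareto law with exponent $\beta$. If $\gamma_s\gamma_t\le1$ for all linked types, a parameter-free polynomial-time algorithm attains the Bayes error for every block structure and signal strength. The condition is sharp for arbitrary degree laws with a moment of order above one. If it fails for one pair, then in some model on that pair every local algorithm fails on nodes that can be classified almost perfectly.

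*Key words and phrases:* Belief propagation, community detection, computational gap, degree-corrected blockmodel, heterogeneous network, sub-network selection.

## 1. Introduction

Bibliographic, social and biological systems contain entities of several types, and an analyst who wants to cluster one type must decide what to do with the others. The decision can matter a great deal. In the DBLP data studied by Sengupta and Chen (2015), clustering the co-authorship network misclassified about two thirds of the authors. A network that linked the authors to twenty conferences brought the error down to about seven percent.

Sengupta and Chen introduced heterogeneous blockmodels and proved error bounds for spectral clustering under them. They left two questions open. One is to explain theoretically why heterogeneous clustering does better than homogeneous clustering. The other is to give an explicit criterion for choosing a sub-network.

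Each question has a statistical side and a computational side. A sub-network may determine the communities without allowing us to find them quickly. Decelle et al. (2011) predicted such a *hard phase* in homogeneous blockmodels with enough blocks, where belief propagation stops short of the optimal accuracy. This article treats both sides.

Our first result concerns networks with many blocks. We score a set of types by the information in the links among them minus the entropy of their labels. The set with the highest score is the optimal sub-network: it can be clustered on its own, and the other types cannot be clustered at all. This says exactly when, to leading order, auxiliary types help.

Our second result characterizes the heterogeneous networks that are free of hard phases for every block structure. For Pareto degree laws with exponents $\beta_t$, the condition is
$$(\beta_s-2)(\beta_t-2)\le 1\quad\text{for every linked pair of types } s,t.$$
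It is a condition on pairs. A type with a light power-law tail, which would have a hard phase on its own, has none when it is linked only to types with heavy enough tails. We prove a version for arbitrary degree laws, in both directions. The positive direction gives a polynomial-time Bayes-optimal algorithm. The negative direction is proved for local algorithms, not for all polynomial-time algorithms.

For homogeneous sparse networks with two symmetric blocks, optimal recovery was established by Mossel, Neeman, and Sly (2016) and Yu and Polyanskiy (2024). With more blocks, Chin and Sly (2021) and Gu and Polyanskiy (2023) require a signal sufficiently far above the Kesten–Stigum bound. Banks et al. (2016) bounded the statistical threshold for many blocks. Liu, Mohanty, and Raghavendra (2021) obtained weak recovery in sparse models with several types. Radicchi (2013) and Gulikers, Lelarge, and Massoulié (2015) studied how degree heterogeneity moves the detection threshold. Wang and Wang (2026) recover the hubs of preferential attachment networks exactly. These works do not identify an optimal sub-network or characterize the degree laws that exclude a hard phase.

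Several of our ideas come from elsewhere. Densest subgraphs govern recovery in other planted problems (Ding and Du (2023); Lee et al. (2025)). Uneven degrees or powers make iterative decoding optimal in coding theory (Luby et al. (2001); Joseph and Barron (2014)). Our uniqueness proof combines the concavity method of Krasnosel'skii (1964) with the $\chi^2$ comparison of channels of Makur and Polyanskiy (2018). Our initial step adapts the sphere comparison of Abbe and Sandon (2015), and our converse follows the area argument of Méasson, Montanari, and Urbanke (2008).

Section 2 fixes notation, Section 3 describes the models, and Section 4 gives the algorithm. The theorems are in Section 5, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. Graph Theoretic Notation

The network is a simple graph on $N$ nodes with adjacency matrix $\mathbf A$. Node $i$ has an observed type $t_i\in\{1,\dots,T\}$ and an unobserved block $z_i\in\{1,\dots,K_{t_i}\}$. Its *state* is $x_i=(t_i,z_i)$, and $t(x)$ is the type of a state $x$. The *sub-network* on a set of types consists of the nodes of those types and the links among them.

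We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $a\asymp b$ when $a/b$ is bounded above and below by positive constants. The constants $c,C>0$ may change from line to line. "With high probability" (w.h.p.) refers to $N\to\infty$.

## 3. Blockmodels for Heterogeneous Networks

### 3.1. Degree-corrected model

We use the heterogeneous form of the model of Karrer and Newman (2011), with random node attributes. The pairs $(x_i,\theta_i)$ are i.i.d. The state has law $\pi>0$. Given the state, the degree parameter $\theta_i>0$ has a law $F_{t_i}$ that depends only on the type. Each $F_t$ has mean $\mu_t$ and a finite moment of order $1+\zeta$, for some $\zeta\in(0,1]$. Given these variables, links are independent, with
$$\Pr(A_{ij}=1)=\min\{1,\theta_i\theta_j\mathbf P(x_i,x_j)/N\}.\tag{3.1}$$
The symmetric matrix $\mathbf P$ has $K_s$-by-$K_t$ submatrices $\mathbf P_{st}$. Types $s$ and $t$, possibly equal, are *linked*, written $s\sim t$, if $\mathbf P_{st}\ne0$. All parameters are fixed as $N$ grows. We assume:

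(A1) The matrix $\mathbf Q(x,y)=\mathbf P(x,y)\pi(y)\mu_{t(y)}$ has unit row sums.

(A2) Different blocks of the same type have different rows in $\mathbf P$.

(A3) If $s\sim t$, all entries of $\mathbf P_{st}$ are positive.

Assumption (A1) makes $\theta_i$ the limiting expected degree of node $i$, so the degree says nothing about the block.

### 3.2. Model with many blocks

Here there are $n_t=(w_t+o(1))N$ nodes of type $t$, with $w_t>0$ and $\sum_t w_t\le1$. Blocks are independent and uniform on $\{1,\dots,K\}$. For nodes of types $s$ and $t$,
$$\Pr(A_{ij}=1)=\frac{K\log K}{N}\,\kappa_{st}\Big\{1+\rho_{st}\Big(1\{z_i=z_j\}-\frac1K\Big)\Big\},\tag{3.2}$$
where the symmetric arrays $\kappa_{st}\ge0$ and $\rho_{st}>-1$ are fixed. This is a sparse version of the family used in the simulations of Sengupta and Chen (2015). Known degree parameters with finitely many values can be absorbed into the types.

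### 3.3. Errors, local rules and the limiting tree

For a type $t$ and a Borel set $B$ of degree parameters, put
$$\mathrm{err}_{t,B}(\hat z)=\frac1N\min_\sigma\big|\{i:t_i=t,\ \theta_i\in B,\ \hat z_i\ne\sigma(z_i)\}\big|,$$
where $\sigma$ ranges over permutations of the blocks. We write $\mathrm{err}_t$ when there is no restriction on $\theta_i$. An *oracle estimator* is any estimator, of any running time, that knows the network, the types, all parameters and all $\theta_i$.

A *local rule* guesses $z_i$ from the ball of a fixed radius around $i$. It knows the model parameters, and the types and degree parameters in the ball. It is also told $z_j$ for every $j\neq i$ with $\theta_j>\theta_0$, and for every other $j\ne i$ independently with probability $\epsilon_0$. Its error is the limit of $\Pr(t_i=t,\theta_i\in B,\hat z_i\ne z_i)$. Any fixed number of rounds of belief propagation from these labels is a local rule.

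**Definition 1.** A model has a *hard phase* if, for some $t$, $B$, $\theta_0<\infty$ and $\epsilon_0>0$, an oracle estimator has $\limsup E\,\mathrm{err}_{t,B}$ strictly below the infimum of the errors of all local rules.

Model (3.1) is locally a random tree. The root has the attributes of a random node. A node with state $x$ and parameter $\theta$ has Poisson$(\theta)$ children. Each child has state $y$ with probability $\mathbf Q(x,y)$, and its parameter has the size-biased law $\theta F_{t(y)}(d\theta)/\mu_{t(y)}$.

Let $\mathbf m_r$ be the posterior law of the root's block, given the tree, its types and degree parameters, and the blocks at depths $r$ and beyond. By the Markov property, only the first $r$ generations matter. The $\mathbf m_r$ form a reverse martingale, with limit $\mathbf m_\infty$. Set
$$e_{t,B}=E\big[1\{t_{\rm root}=t,\ \theta_{\rm root}\in B\}\,(1-\max_a\mathbf m_\infty(a))\big].$$

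## 4. Heterogeneous Belief Propagation

The algorithm first clusters the nodes of high degree, and then passes their labels down to the rest. It uses only $\mathbf A$ and the types; the linked pairs are read off from $\mathbf A$. Let $L=\lceil(\log N)^6\rceil$, and call a node a *hub* if its degree is at least $10L$. If a step is undefined, the output is arbitrary.

**Heterogeneous Belief Propagation Algorithm (Het-BP)**

1. Split the nodes by index into five equal parts. Run Steps 2 and 3 for each choice of two parts, whose union is the *pool*. Call the other parts $V_0,V_1,V_2$, and let $d_j$ be the number of neighbors of $j$ in $V_0$. Put $U_e=\{j\in V_e:d_j\le\log N\}$ for $e=1,2$, and
$$\hat\nu_t=N^{-1}\sum_{j\in V_1,\,t_j=t}d_j(d_j-1)1\{d_j\le\log N+2\}.$$

2. For each ordered pair $s\sim t$, let $\tau_0,\tau_1,\tau_2,\dots$ be the sequence $t,s,t,\dots$. Let $k\le\log N$ be the least integer with $\hat\nu_{\tau_0}\cdots\hat\nu_{\tau_k}\ge N^{0.6}$. For each pool hub $u$ of type $s$, retain each type $t$ neighbor in $U_e$ with probability $L/d_u$, and call the retained set $S^e_0(u)$. Breadth-first search from this set, inside $U_e$ and along $s$–$t$ links, gives levels $S_l^e(u)$. Let $Y_{uv}$ be the number of links between $S_k^1(u)$ and $S^2_{k+1}(v)$.

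3. Call two pool hubs $u,u'$ of type $s$ *alike* if there are numbers $a_w$ with
$$\sum_w|a_w|\le\frac1{\log N},\qquad \max_v\Big|Y_{uv}-Y_{u'v}-\sum_wa_wY_{wv}\Big|\le N^{0.15}.$$
Here $v,w$ range over the pool hubs of type $s$. This is a linear program. Put two hubs of the same type in one cluster if they are alike in every run that includes both.

4. For one choice of pool, let $H_e=\{j\in V_e:10L\le d_j\le e^{(\log\log N)^2}\}$. Treat the hub clusters as states. Let $\hat\pi(x)$ count the nodes of $H_1$ in state $x$. Let $\hat\pi(x)\hat{\mathbf Q}(x,y)$ count the links from those nodes to the nodes of $H_2$ in state $y$.

5. From each node that is not a hub, explore to depth $r_N=\lceil(\log\log N)^2\rceil$, stopping at hubs. On the resulting tree, give an assignment of blocks the weight $\hat\pi(x_{\rm root})\prod\hat{\mathbf Q}(x_{\rm parent},x_{\rm child})$, with hubs fixed at their clusters. Output the block with the largest marginal weight at the root.

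## 5. Limits of Heterogeneous Clustering

### 5.1. The optimal sub-network

For model (3.2), let $\phi(\rho)=(1+\rho)\log(1+\rho)-\rho$ and $c_{st}=\kappa_{st}\phi(\rho_{st})$. For a set $S$ of types, define
$$\Psi(S)=\frac12\sum_{s,t\in S}c_{st}w_sw_t-\sum_{t\in S}w_t.\tag{5.1}$$
In units of $N\log K$, this is the information in the links within $S$ minus the entropy of the labels in $S$. Since $\Psi$ is supermodular, it has a smallest maximizer $\mathcal C^-$ and a largest maximizer $\mathcal C^+$. Either may be empty.

**Theorem 1.** *In model (3.2), for every $\delta>0$ and all sufficiently large $K$, the following hold.*

*(a) An oracle estimator that uses only the sub-network on $\mathcal C^-$ has $\limsup_NE\,\mathrm{err}_t\le\delta$ for every $t\in\mathcal C^-$.*

*(b) Every oracle estimator that uses the whole network has $\liminf_NE\,\mathrm{err}_t\ge w_t-\delta$ for every $t\notin\mathcal C^+$.*

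**Remark 1.** Multiply all $\kappa_{st}$ by a common factor. Then $\max\Psi$ is piecewise linear in this factor, and $\mathcal C^-=\mathcal C^+$ except at its finitely many kinks. Each type therefore has a sharp all-or-nothing threshold. Since $-\Psi$ is a cut function plus a linear function, the core is found by one minimum cut (Picard and Ratliff (1975)). For $T=1$, the threshold agrees with the first moment bound of Banks et al. (2016).

**Remark 2.** The threshold for recovering type 1 from its homogeneous network is $c_{11}w_1=2$. Suppose $c_{11}w_1<2$, and add a second type with no internal links, such as events or conferences. The threshold becomes
$$\tfrac12c_{11}w_1^2+c_{12}w_1w_2=w_1+w_2.$$
Exceeding it requires $c_{12}w_1>1$. Thus the new type helps only if its links pay for its own labels. With more types, two of them may help jointly when neither helps alone, so forward selection can miss the core.

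### 5.2. Hard phases

For model (3.1), let $M_t(h)=E_t[\theta1\{\theta>h\}]/\mu_t$, where $E_t$ refers to $F_t$. Define
$$\gamma_t=\inf\{\gamma:\ h^\gamma M_t(h)\text{ is nondecreasing on }(0,\infty)\}\in(0,\infty].$$
A finite infimum is attained. The index is unchanged by rescaling $\theta$. It equals $\beta-2$ for a Pareto density proportional to $h^{-\beta}$, and it is infinite for a bounded law.

**Theorem 2.** *Assume (A1)–(A3), and suppose that*
$$\gamma_s\gamma_t\le1\quad\text{whenever } s\sim t.\tag{5.2}$$
*Then the following hold for every $t$ and $B$.*

*(a) Every oracle estimator has $\liminf E\,\mathrm{err}_{t,B}\ge e_{t,B}$.*

*(b) Het-BP runs in polynomial time and has $E\,\mathrm{err}_{t,B}\to e_{t,B}$.*

*(c) The model has no hard phase.*

**Theorem 3.** *Let $F_s,F_t$ satisfy the moment condition and $\gamma_s\gamma_t>1$, where $s=t$ is allowed. For every $\delta\in(0,1/2)$ there is a model satisfying (A1)–(A3) that has only $s$–$t$ links, has rescalings of $F_s,F_t$ as its degree laws, and has a hard phase. More precisely, on some class of nodes of positive proportion, defined by type and degree parameter, an oracle estimator errs on a fraction at most $\delta$, while every local rule errs on a fraction at least $1-\delta$, for suitable $\theta_0$ and $\epsilon_0>0$.*

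Fix the degree laws up to scale, and the pairs of types that may be linked. Theorems 2 and 3 say that (5.2) is necessary and sufficient for no model built from these types and links to have a hard phase.

**Remark 3.** Under (5.2), Het-BP on the whole network is asymptotically at least as accurate, for every type, as any method on any sub-network. No condition is placed on the number of blocks, the signal strength or the rank of $\mathbf P$.

**Remark 4.** Pareto types with exponents $4$ and $2.5$, linked only to each other, never have a hard phase. A homogeneous network with exponent $4$ can have one. The exponent $3$ used in the simulations of Sengupta and Chen (2015) lies exactly on the boundary, which Theorem 2 includes. Condition (5.2) concerns the degree laws at all scales, and not only their tails.

## 6. Discussion

The two questions raised by Sengupta and Chen have explicit answers in these models. With many blocks, the useful part of the network is the maximizer of (5.1). For sparse networks, one index per type decides whether local methods are optimal for every block structure.

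Several restrictions remain. Theorem 1 takes $K$ large after $N$, and its estimator is not efficient. Theorem 2 uses (A1), and Het-BP is designed for the proof; we have not tested it on networks of practical size. Theorem 3 gives evidence of computational hardness, but does not prove it for all polynomial-time algorithms. We also do not treat types that hold a vanishing share of the nodes.

## Appendix A. Proof of Theorem 1

Write $\Lambda=N\log K$ and $\xi_{ij}=1\{z_i=z_j\}$, and define $\xi'_{ij}$ similarly for a second labeling $z'$. Fix a small $\eta>0$. Constants do not depend on $\eta,K,N$, and $o(1)$ tends to zero as $N\to\infty$ and then $K\to\infty$.

Call a labeling *balanced* if every type-block count is $n_t/K$ up to relative error $N^{-1/3}$. A posterior draw $z'$ has the same law as $z$, so both are balanced w.h.p. We show that such a draw agrees with $z$ on the core and nowhere else.

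**Step 1. A relaxation.** For $q\in[0,1]^T$, put $\Psi(q)=\frac12\sum c_{st}w_sw_tq_sq_t-\sum w_tq_t$, and let $\Psi^*=\max_S\Psi(S)$. Since $q_sq_t\le\min(q_s,q_t)$, we have $\Psi(q)\le\int_0^1\Psi(\{t:q_t>u\})\,du$. Every maximizer lies between $\mathcal C^-$ and $\mathcal C^+$, so
$$\Psi^*-\Psi(q)\ge c\sum_{t\in\mathcal C^-}(1-q_t)+c\sum_{t\notin\mathcal C^+}q_t.\tag{A.1}$$

**Step 2. Posterior weights.** Let $\lambda_{ij}=\kappa_{t_it_j}K\log K/N$, and let $p_{ij},p'_{ij}$ be the link probabilities under $z,z'$. Let $\mathcal L(z')$ be the likelihood ratio of $z'$ against independent Bernoulli$(\lambda_{ij})$ links. Put $Z=K^{-N}\sum_{z'}\mathcal L(z')$.

Condition on a balanced $z$. For a balanced $z'$, call the cell $\{i:z_i=a,z'_i=b\}$ *heavy* if it has at least $\eta N/K$ nodes. Let $S$ be the union of the heavy cells, and let $\omega=(S,z'_S)$. Each true block contains at most $2/\eta$ heavy cells. Hence the number of possible $\omega$ is at most $(K+1)^{2K/\eta}(1+2/\eta)^N=e^{o(\Lambda)}$.

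Factor $\mathcal L=\mathcal L_{\rm in}\mathcal L_{\rm out}$ according to whether a pair lies within $S$. The labelings with a given $\omega$ contribute to $Z$ the amount
$$Z_\omega=K^{-|S|}\mathcal L_{\rm in}(z'_S)\cdot K^{-(N-|S|)}\sum_{z'}\mathcal L_{\rm out}(z').$$
The likelihood ratio of one pair has expectation
$$1+\frac{(p_{ij}-\lambda_{ij})(p_{ij}'-\lambda_{ij})}{\lambda_{ij}(1-\lambda_{ij})}\le1+C\lambda_{ij}(\xi_{ij}\xi'_{ij}+K^{-2}).$$
A pair not within $S$ that has $\xi_{ij}\xi'_{ij}=1$ lies in a light cell, and there are at most $\eta N^2/K$ such pairs. So $E\mathcal L_{\rm out}(z')\le e^{C(\eta+1/K)\Lambda}$. By Markov's inequality and a union bound, w.h.p. the second factor of $Z_\omega$ is at most $e^{(C\eta+o(1))\Lambda}$ for all $\omega$.

Next, $\log\mathcal L_{\rm in}(z'_S)$ is a sum of independent bounded terms with total variance at most $C\Lambda$. By Bernstein's inequality, for large $K$ it is w.h.p. within $\eta\Lambda$ of its mean for all $\omega$. The mean of one term is $D(p_{ij}\|\lambda_{ij})-D(p_{ij}\|p'_{ij})$, where $D$ is the Bernoulli relative entropy, and
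$$D(p_{ij}\|\lambda_{ij})=\lambda_{ij}\{\xi_{ij}\phi(\rho_{t_it_j})+O(\xi_{ij}/K+K^{-2})\},\qquad D(p_{ij}\|p'_{ij})\ge c\lambda_{ij}\rho_{t_it_j}^2|\xi_{ij}-\xi'_{ij}|.$$
Let $q_t(a)$ be the fraction of the type $t$ nodes of block $a$ that lie in $S$. Let $\mathcal D$ be $K/N^2$ times the number of pairs in $S$ with $c_{t_it_j}>0$ and $\xi_{ij}\ne\xi'_{ij}$. Summing over pairs gives
$$\frac{\log Z_\omega}\Lambda\le\frac1K\sum_a\Psi(q(a))-c\mathcal D+C\eta+o(1).\tag{A.2}$$

For a lower bound on $Z$, let $S_0$ consist of the nodes with types in $\mathcal C^+$, and factor $\mathcal L$ according to $S_0$. Keeping only the labelings equal to $z$ on $S_0$ gives $Z\ge K^{-|S_0|}\mathcal L_{\rm in}(z_{S_0})Z_{\rm out}$. Here $Z_{\rm out}$ is the likelihood ratio of the remaining pairs given $z_{S_0}$. A likelihood ratio is below $1/N$ with probability at most $1/N$ under its own numerator law. The calculation above therefore gives $\log Z\ge(\Psi^*-\eta-o(1))\Lambda$ w.h.p.

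Compare this with (A.2), sum over $\omega$, and use (A.1). For large $K$, w.h.p. a posterior draw has the following three properties:

- The set $S$ misses $O(\eta N)$ nodes with types in $\mathcal C^-$.
- The set $S$ contains $O(\eta N)$ nodes with types outside $\mathcal C^+$.
- $\mathcal D=O(\eta)$.

**Step 3. Proof of (a).** Apply Step 2 to the sub-network on $\mathcal C^-$, whose unique maximizer is $\mathcal C^-$, and output a posterior draw. Each $s\in\mathcal C^-$ has some $t\in\mathcal C^-$ with $c_{st}>0$, since otherwise removing $s$ would increase $\Psi$. By the first and third properties, only $O(\eta N^2/K)$ pairs of types $s,t$ have $\xi_{ij}=1$ and $\xi'_{ij}=0$.

In each block $a$, choose the type $t$ node $j$ that lies in the fewest such pairs, and put $\sigma(a)=z'_j$. Then $z'_i=\sigma(z_i)$ for all but $O(\eta N)$ nodes of type $s$. Since $z'$ is balanced, $\sigma$ is injective on the blocks where this holds for more than two thirds of the type $s$ nodes. The other blocks contain $O(\eta N)$ nodes. Modifying $\sigma$ on them gives a permutation, and proves (a).

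**Step 4. Proof of (b).** Let $t\notin\mathcal C^+$, and let sums range over ordered pairs of type $t$ nodes. Counting light and heavy cells separately, the second property gives $\sum\xi_{ij}\xi'_{ij}=O(\eta N^2/K)$ w.h.p. This also holds in expectation, because $z$ is unbalanced with superpolynomially small probability.

Suppose an estimator gets $XN$ nodes of type $t$ right under the best permutation. Let $\hat\xi_{ij}$ indicate that $i,j$ share an estimated class with at most $N/(\delta'K)$ nodes. There are at most $\delta'K$ larger classes, and for balanced $z$ they hold at most $2\delta'N$ correct nodes. Hence
$$\sum\hat\xi_{ij}\xi_{ij}\ge(X-2\delta')_+^2N^2/K,\qquad\sum\hat\xi_{ij}\le N^2/(\delta'K).$$
Since $E\{E(\xi_{ij}\mid\mathbf A)^2\}=E\xi_{ij}\xi'_{ij}$, the Cauchy–Schwarz inequality gives $E(X-2\delta')_+^2\le C\sqrt{\eta/\delta'}+o(1)$. Choose $\delta'$ and then $\eta$ small. ∎

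## Appendix B. Proof of Theorem 2

We first record two facts. Under (5.2) every $\gamma_t$ is finite, so $M_t(h)\ge ch^{-\gamma_t}$ for $h\ge1$. Hölder's inequality then gives $\Pr_t(\theta>h)\ge ch^{-C}$. In each linked pair some type has $\gamma_t\le1$, and hence $E_t\theta^2=\mu_t\int M_t=\infty$.

Second, let $\mathcal R_{st}$ be the column space of $\mathbf P_{st}$, and let $\Delta$ be diagonal with entries $\asymp\nu$. Then
$$\mathbf P_{st}\Delta\text{ maps }\mathcal R_{ts}\text{ onto }\mathcal R_{st},\text{ with all singular values }\asymp\nu.\tag{B.1}$$
Indeed, the two spaces have equal dimension, and $|\mathbf P_{st}\Delta f|\ge cf^\top\Delta f/|f|$ for $f\in\mathcal R_{ts}$.

### B.1. A few labels are as good as the whole boundary

Mark the nodes of the tree by a rule that depends on their type, degree parameter and number of children. Let $\tilde{\mathbf m}_r$ be the posterior of the root's block, given the tree to depth $r$, its marks, and the blocks of its marked nodes.

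**Proposition 1.** *Assume (5.2). For every $\delta>0$ there are $\epsilon_1\in(0,1/2)$ and $C$ with the following property. Suppose that, given its type, each node is marked with probability at most $\epsilon_1$, and each non-root node with probability at least $\epsilon>0$. Then $E|\tilde{\mathbf m}_r-\mathbf m_\infty|^2\le\delta$ for $r\ge C\log(1/\epsilon)$.*

*Proof.* **Step 1. Comparing experiments.** An experiment $\mathsf E$ is a family of densities $f_a$ indexed by the blocks. For $p\ge0$, and $v$ vanishing wherever $p$ does, put
$$J_{\mathsf E}(p,v)=\int\frac{(\sum_av_af_a)^2}{\sum_ap_af_a}.$$
By Cauchy–Schwarz, $J$ can only decrease when data are discarded. It lies between $J_0=(\sum v_a)^2/\sum p_a$ and $\sum v_a^2/p_a$. We use two identities:
$$J_{\mathsf E}(p,v)=J_0+J_{\mathsf E}\Big(p,\,v-\frac{\sum v_a}{\sum p_a}\,p\Big),\qquad J_{\mathsf E\otimes\mathsf F}(p,v)=\int J_{\mathsf E}(p\,g(y),v\,g(y))\,dy.$$
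Here $g_a$ are the densities of $\mathsf F$, and products of vectors are coordinatewise.

Suppose $J_{\mathsf E}\ge\alpha J_{\mathsf F}$ everywhere, with $\alpha\le1$. The first identity gives $J_{\mathsf E}\ge\alpha J_{\mathsf F}+(1-\alpha)J_0$. The right side is $J$ for the experiment that runs $\mathsf F$ with probability $\alpha$ and otherwise reports nothing. The second identity, applied to one factor at a time, gives
$$J_{\mathsf E^{\otimes n}}\ge E\,J_{\mathsf F^{\otimes{\rm Bin}(n,\alpha)}}.\tag{B.2}$$

Let $\mathsf N_{t,r}$ be the experiment about the block of a non-root type $t$ node that observes its subtree to depth $r$, with the blocks of marked nodes. Let $\mathsf E_{s,r}$ be the experiment about the block of a type $s$ node that observes the type $t$ of one child, followed by $\mathsf N_{t,r}$. Define $\mathsf N^+_{t,r}$ and $\mathsf E^+_{s,r}$ in the same way, but reveal the blocks at depth $r$ instead of the marked ones. For both versions,
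$$J_{\mathsf E_{s,r}}(p,v)=\sum_{t\sim s}J_{\mathsf N_{t,r}}(p\mathbf Q_{st},v\mathbf Q_{st}).\tag{B.3}$$

Let $D_t$ be the number of children of a non-root type $t$ node. It is independent of the node's block. So $\mathsf N^+_{t,r+1}$ consists of $D_t$ copies of $\mathsf E^+_{t,r}$, and $\mathsf N_{t,r+1}$ contains $D_t$ copies of $\mathsf E_{t,r}$. Write $j_n$ for $J$ of $n$ copies of $\mathsf E^+_{t,r}$, and let $K=\max_tK_t$.

**Step 2. The boundary is informative.** We claim that, uniformly in $r$,
$$j_K(p,v)\ge c|v|^2\Big/\sum_ap_a.\tag{B.4}$$
For $s\sim t$, let $W_{st}(r)$ be the infimum of the numbers $W$ such that every $f\in\mathcal R_{st}$ has an unbiased estimator of $f(\text{block})$ from $\mathsf E^+_{s,r}$, with second moment at most $W|f|^2$ under every block.

By (B.1), $f=\mathbf Q_{st}f'$ with $f'\in\mathcal R_{ts}$ and $|f'|\le C|f|$. This gives $W_{st}(0)\le C$. For $r\ge1$, output zero unless the child has type $t$. If it does, add the estimators of $f'$ from its first $\min(D_t,R)$ children, and divide by $\nu_t=E\min(D_t,R)$. This estimator is unbiased, and
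$$W_{st}(r)\le CW_{ts}(r-1)/\nu_t+CR^2/\nu_t^2.$$
One of the two types has $ED_t=\infty$, so $\nu_s\nu_t\to\infty$ as $R\to\infty$. For a large fixed $R$, two steps of the recursion form a contraction. Hence $\sup_rW_{st}(r)<\infty$.

By (A2), any two blocks $a\ne b$ of type $s$ are separated by some $f_{ab}$ in some $\mathcal R_{st}$. Multiply estimators of $\{f_{ab}-f_{ab}(b)\}/\{f_{ab}(a)-f_{ab}(b)\}$ over $b\neq a$, using independent copies. This gives an unbiased estimator $\chi_a$ of the indicator of block $a$, with bounded second moment. Cauchy–Schwarz yields $v_a^2=(\sum_bv_bE_b\chi_a)^2\le Cj_K(p,v)\sum_b p_b$, which proves (B.4).

**Step 3. Thinning.** Let $g(h)=h^{\gamma_t}M_t(h)$, and let $\Gamma_n$ be a Gamma$(n,1)$ variable. Thinning a Poisson variable scales its mean, so for $n\ge1$,
$$\Pr\{{\rm Bin}(D_t,\alpha)\ge n\}=EM_t(\Gamma_n/\alpha)=\alpha^{\gamma_t}E\{g(\Gamma_n/\alpha)\Gamma_n^{-\gamma_t}\}.$$
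The function $g$ is positive and nondecreasing, with $g(0+)=0$. Hence, for any $\alpha_0<1$, $g(h/\alpha_0)>g(h)$ on a set of positive measure. It follows that there is $c>0$ such that, for all $\alpha\le\alpha_0$ and $n\ge0$,
$$\Pr\{{\rm Bin}(D_t,\alpha)\ge n\}\ge\alpha^{\gamma_t}\big[\Pr(D_t\ge n)+c1\{n\le K\}\big].$$
Multiply by $j_n-j_{n-1}\ge0$, with $j_{-1}=0$, and sum over $n$. By (B.2), the bound $J_{\mathsf E_{t,r}}\ge\alpha J_{\mathsf E^+_{t,r}}$ implies
$$J_{\mathsf N_{t,r+1}}\ge\alpha^{\gamma_t}\big(J_{\mathsf N^+_{t,r+1}}+cj_K\big).$$
By (A3), the vectors $p\mathbf Q_{st}$ in (B.3) have comparable entries. At such vectors, (B.4) and the upper bound $\sum v_a^2/p_a$ give $j_K\ge cJ_{\mathsf N^+_{t,r+1}}$. There we have
$$J_{\mathsf N_{t,r+1}}\ge(1+c)\,\alpha^{\gamma_t}J_{\mathsf N^+_{t,r+1}}.\tag{B.5}$$

**Step 4. Growth.** Fix $y^*<1$, and suppose that for some $y\le y^*$,
$$J_{\mathsf E_{s,r}}\ge y^{1/\sqrt{\gamma_s}}J_{\mathsf E^+_{s,r}}\quad\text{for every }s.\tag{B.6}$$
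Apply (B.5) with $\alpha=y^{1/\sqrt{\gamma_t}}$. For $t\sim s$, condition (5.2) gives $\alpha^{\gamma_t}=y^{\sqrt{\gamma_t}}\ge y^{1/\sqrt{\gamma_s}}$. By (B.3), inequality (B.6) then holds at depth $r+1$ with $y$ replaced by $\min\{y^*,(1+c)y\}$.

At depth zero, (B.6) holds with $y=\min\{y^*,\epsilon^{\max_s\sqrt{\gamma_s}}\}$. Therefore it holds with $y=y^*$ after $C\log(1/\epsilon)$ steps.

**Step 5. The root.** Let $p$ be the prior of the root's block given its type. Summing $J(p,v)$ over the vectors $v$ that keep one coordinate of $p$ and set the others to zero gives the expected squared norm of the posterior. Apply (B.2) at the root. The probability that thinning removes any child is at most $\mu_t(1-\alpha)$. So for any $\delta'>0$, we can choose $y^*$ close enough to one that
$$E|\tilde{\mathbf m}_r|^2\ge E|\mathbf m_r|^2-\delta'\ge E|\mathbf m_\infty|^2-\delta'.$$

Choose $\ell$ with $E|\mathbf m_\ell|^2\le E|\mathbf m_\infty|^2+\delta'$. Let $\mathbf m'$ be the posterior given all the data behind both $\mathbf m_\ell$ and $\tilde{\mathbf m}_r$. It equals $\mathbf m_\ell$ unless a node at depth below $\ell$ is marked. That event has probability at most $\delta'$ for small $\epsilon_1$, since the first $\ell$ generations are a.s. finite. Since $\tilde{\mathbf m}_r$ is a conditional expectation of $\mathbf m'$,
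$$E|\mathbf m'-\tilde{\mathbf m}_r|^2=E|\mathbf m'|^2-E|\tilde{\mathbf m}_r|^2\le3\delta'.$$
Also $E|\mathbf m'-\mathbf m_\ell|^2\le2\delta'$ and $E|\mathbf m_\ell-\mathbf m_\infty|^2\le\delta'$. The triangle inequality finishes the proof. ∎

### B.2. The hubs

**Proposition 2.** *Assume (5.2). W.h.p., Steps 1–3 of Het-BP recover the partition of the hubs into blocks exactly. Moreover, $\hat\pi$ and $\hat{\mathbf Q}$ equal $\pi$ and $\mathbf Q$ up to factors that depend only on types, and relative errors $O(N^{-c})$.*

*Proof.* All statements below hold w.h.p. Any two hubs lie in a common pool, so it suffices to analyze one pool.

**Step 1. Degrees.** The moment condition gives $\max_i\theta_i\le N^{1/(1+\zeta)}$. Truncate the $\theta_j$ at $N^{\zeta/(2+2\zeta)}$, and use Chebyshev's inequality below this level and Markov's above it. In each part, the sum of $\theta_j$ over nodes of state $y$ is then $N\pi(y)\mu_{t(y)}(1+O(N^{-c}))/5$, with or without the truncation. The minimum in (3.1) is inactive when one endpoint is below the truncation level.

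By (A1) and Bernstein's inequality, the degree of $i$, and also $5d_i$ for $i\notin V_0$, differ from $\theta_i$ by at most
$$C\big(\sqrt{\theta_i\log N}+\log N+N^{-c}\theta_i\big).\tag{B.7}$$
Thus hubs have $\theta\ge9L$, nodes with $\theta>20L$ are hubs, and nodes of $U_e$ have $\theta\le C\log N$. Since $\Pr_t(\theta>20L)\ge cL^{-C}$, every state occurs among the pool hubs.

Given the attributes of $V_0$, the triples $(x_j,\theta_j,d_j)$ for $j\in V_e$ are i.i.d. When $\theta_j\le N^{o(1)}$, Le Cam's inequality puts $d_j$ within $N^{-c}$ of Poisson$(\theta_j/5)$ in total variation. Let $g$ be $\theta^l1\{d\in I\}$ with $l\le2$, or $d(d-1)1\{d\in I\}$, where $I\subset[0,N^{o(1)}]$ is an interval. Hoeffding's inequality gives
$$\frac1N\sum_{j\in V_e,\,x_j=y}g(\theta_j,d_j)=\frac{\pi(y)}5E_{t(y)}g(\theta,{\rm Poi}(\theta/5))+O(N^{-c}).\tag{B.8}$$
Values of $\theta$ above $C(\max I+\log N)$ contribute nothing on the left and a negligible amount on the right.

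Let $\nu_t=E_t[\theta^21\{{\rm Poi}(\theta/5)\le\log N\}]$. Then $c\le\nu_t\le C\log N$, and $\nu_s\nu_t\to\infty$ for $s\sim t$. Let $\Delta_t^e$ be diagonal, with $b$th entry $N^{-1}\sum\theta_j^2$, summed over the nodes of $U_e$ in state $(t,b)$. By (B.8), these entries are $\asymp\nu_t$. The identity for the second factorial moment of a Poisson law also gives $\hat\nu_t\asymp\nu_t$.

Fix $s\sim t$, and put $b_l=\nu_{\tau_0}\cdots\nu_{\tau_l}$. Then $k=o(\log N)$, so $C^k=N^{o(1)}$ for every constant $C$. Both $b_k$ and $b_{k+1}$ equal $N^{0.6+o(1)}$.

**Step 2. Growth of the levels.** Condition on all attributes and all links that meet $V_0$. The remaining links are independent. Fix $e$ and a pool node $u$ of type $s$ with $\theta_u\ge9L$. Let $Z_l(b)$ be the sum of $\theta_j$ over the nodes of $S^e_l(u)$ in block $b$. Define
$$y_0=5L\,\mathbf P_{ts}(\cdot,z_u),\qquad y_{l+1}=\mathbf P_{\tau_{l+1}\tau_l}Z_l,\qquad\Xi_l=Z_l-\Delta^e_{\tau_l}y_l.$$

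Given the earlier levels, $Z_l(b)$ is a sum of independent terms bounded by $C\log N$. For $l=0$, (B.7) shows that its mean is $(\Delta^e_ty_0)(b)$, up to relative error $O(\sqrt{\log N/L})$.

For $l\ge1$, its mean is $(\Delta^e_{\tau_l}y_l)(b)$ up to relative error $N^{-0.3}$, provided the earlier levels have at most $N^{0.61}$ nodes each. The error comes from excluding the nodes already visited, and from replacing $1-\prod(1-p_{ij})$ by $\sum p_{ij}$.

Bernstein's inequality and induction give, for $l\le k+1$ and with failure probability at most $N^{-3}$,
$$|Z_l|\le C^{l+1}Lb_l,\quad|S^e_l(u)|\le N^{0.61},\quad|\Xi_l|\le C^{l+1}\big(\sqrt{Lb_l}\,\log N+N^{-0.3}Lb_l\big).$$

Put $\mathbf B_l=\mathbf P_{\tau_{l+1}\tau_l}\Delta^e_{\tau_l}$, so that $y_{l+1}=\mathbf B_ly_l+\mathbf P_{\tau_{l+1}\tau_l}\Xi_l$. By (B.1), each $\mathbf B_l$ is invertible between the relevant column spaces. Therefore $y_{l+1}=\mathbf B_l\cdots\mathbf B_0(y_0+\tilde y)$ with $\tilde y\in\mathcal R_{ts}$ and
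$$|\tilde y|\le\sum_{i\le l}C^{i+1}|\Xi_i|/b_i\le C\sqrt L\log N=O(L/\log^2N).$$
The series is bounded in this way because $b_{i+2}/b_i=\nu_s\nu_t\to\infty$. A union bound covers all $u$.

**Step 3. The test.** The links between $U_1$ and $U_2$ have not been examined. Given the levels, $Y_{uv}$ has mean
$$\frac1NZ^1_k(u)^\top\mathbf P_{\tau_k\tau_{k+1}}Z^2_{k+1}(v)=\frac1Ny^1_{k+1}(u)^\top\mathbf P_{\tau_k\tau_{k+1}}^{+}\,y^2_{k+2}(v),$$
where $+$ denotes the pseudo-inverse. By Step 2 and Bernstein's inequality, uniformly over pool hubs of type $s$,
$$Y_{uv}=f_u^\top\mathbf Gf'_v+O(N^{0.11}).$$
Here $f_u,f'_u\in\mathcal R_{ts}$ are within $O(\log^{-2}N)$ of $\mathbf P_{ts}(\cdot,z_u)$. The bilinear form $\mathbf G$ on $\mathcal R_{ts}$ does not depend on $u,v$, and all its singular values are $N^{0.2+o(1)}$.

Every block occurs among the pool hubs. Hence the $f_w$ contain a basis of $\mathcal R_{ts}$ with bounded condition number, and so do the $f'_v$.

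If $z_u$ and $z_{u'}$ have equal columns in $\mathbf P_{ts}$, then $f_u-f_{u'}=\sum a_wf_w$ with $\sum|a_w|=O(\log^{-2}N)$. So $u$ and $u'$ are alike. If the columns differ, then $|f_u-f_{u'}-\sum a_wf_w|\ge c$ for all admissible $a_w$. Some $v$ then gives a discrepancy of $N^{0.2-o(1)}$, so $u$ and $u'$ are not alike. By (A2), the hubs are partitioned correctly.

**Step 4. The parameters.** The nodes of $H_e$ are hubs, and $\Pr_t\{10L\le{\rm Poi}(\theta/5)\le e^{(\log\log N)^2}\}\ge N^{-o(1)}$. By (B.8), the number of nodes of $H_e$ in state $x$, and the sum of their $\theta_j$, both equal $N^{1-o(1)}$. Each is $\pi(x)$ times a factor depending only on the type, up to relative error $O(N^{-c})$.

The links between $H_1$ and $H_2$ are conditionally independent. Their count for states $x,y$ therefore concentrates at $\mathbf P(x,y)/N$ times the product of the two sums. This proves the last assertion. ∎

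### B.3. From the tree to the network

The following coupling does not use (5.2).

**Lemma 1.** *Let $\Theta\ge\log^2N$ and $r\ge1$ satisfy $\Theta^r=N^{o(1)}$. Explore from a given node to depth $r$, revealing all links of the visited nodes with $\theta\le\Theta$ and none of the others. The result, with its states and degree parameters, can be coupled to agree w.h.p. with the same exploration of the tree.*

*Proof.* In the tree, w.h.p. at most $n=(2\Theta)^{r+1}=N^{o(1)}$ nodes are found. Expand nodes one at a time, and stop if more than $n$ are found or if one has $\theta>N^{1/(1+\zeta)}$.

At each step, the undiscovered nodes have i.i.d. attributes. Their law is tilted by the probability of having no link to an expanded node. This factor lies between $1-\min(1,Cn\Theta\theta/N)$ and $1$. The tilt, the minimum in (3.1) and the loss of $n$ nodes together change the intensity of new neighbors by at most
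$$C\Theta\,E\{\theta\min(1,Cn\Theta\theta/N)\}+Cn\Theta^2/N\le N^{-c}$$
in total mass. The Poisson approximation costs $O(\Theta^2/N)$. A link to a discovered node other than the parent has probability at most $Cn\Theta N^{-\zeta/(1+\zeta)}$. Summing over $n$ steps proves the lemma. ∎

**Proof of (a).** Reveal the blocks of $\lceil\sqrt N\rceil$ randomly sampled nodes. The permutation that minimizes the estimator's error on this sample is, by Hoeffding's inequality, w.h.p. within $o(1)$ of the best one. So it suffices to bound the error of guessing one $z_i$ from the oracle's data and this sample.

Fix $r$, and reveal all blocks at distance at least $r$ from $i$. W.h.p. this includes the sample. By Lemma 1, the ball of radius $r$ is coupled with the tree.

Given the ball, the attributes outside it are i.i.d. and tilted as in Lemma 1. Restrict to an event of probability close to one on which the total of $\theta$ over the ball is bounded. The squared Hellinger distance to the untilted law is then $O(E\min(1,\theta/N)^2)=o(1/N)$ per node. So removing the tilt costs $o(1)$ in total variation.

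All unexamined links are generated from the attributes of nodes at distance at least $r$. Thus, up to $o(1)$, the data are a randomized function of the data that define $\mathbf m_r$. The limiting error is at least the tree error at depth $r$. Let $r\to\infty$.

**Proof of (b).** Mark the tree nodes of degree at least $10L$. The marking probabilities tend to zero, and are at least $cL^{-C}$. Since $r_N/\log L\to\infty$, Proposition 1 gives $\tilde{\mathbf m}_{r_N}\to\mathbf m_\infty$ in mean square.

By the Markov property, $\tilde{\mathbf m}_{r_N}$ is unchanged if the tree is cut at the marked nodes. Apply Lemma 1 with $\Theta=20L$ and depth $r_N+1$. Visited nodes with $\theta>20L$ are w.h.p. hubs in both the network and the tree. So the exploration in Step 5 of Het-BP is coupled with the cut tree.

Given the shape and types of this tree, the posterior is proportional to $\pi(x_{\rm root})\prod\mathbf Q(x_{\rm parent},x_{\rm child})$. Factors that depend only on types cancel, and there are $N^{o(1)}$ factors. By Proposition 2, Het-BP computes $\tilde{\mathbf m}_{r_N}$ up to $o(1)$, after one relabeling for each type that is common to all nodes. Hence $\limsup E\,\mathrm{err}_{t,B}\le e_{t,B}$, and (a) gives the limit. Breadth-first search, linear programming and marginalization on a tree all take polynomial time.

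**Proof of (c).** Mark the nodes with $\theta>\theta_1$, for a large $\theta_1\ge\theta_0$. By Proposition 1 and Lemma 1, local rules of large radius have error arbitrarily close to $e_{t,B}$. By (a), no oracle estimator does better. ∎

## Appendix C. Proof of Theorem 3

In this appendix $c$ is a variable that measures signal strength. We first find signal levels at which local rules meet a barrier. We then use Theorem 1 to show that an oracle passes one of these barriers.

**Step 1. A curve of barriers.** For $\tau>0$, let $q_t(\tau)$ be the unique $q\in(0,1]$ with $M_t(\tau q)\le q\le M_t(\tau q-)$. The point $(\tau q_t(\tau),q_t(\tau))$ traces the graph of $M_t$ with its jumps filled in. So $q_t$ falls from $1$ to $0$, while $\tau q_t(\tau)$ is nondecreasing. The mean of $1/\theta$ under the size-biased law is
$$\int\frac{|dq_t(\tau)|}{\tau q_t(\tau)}=\frac1{\mu_t}.\tag{C.1}$$

The function $f_t(v)=-\log q_t(e^v)$ is nondecreasing, with Lipschitz constant $\alpha_t\in(0,1]$. If $\alpha_t<1$, then $\log M_t(h)$ falls at most $\alpha_t/(1-\alpha_t)$ times as fast as $\log h$ rises. Thus $\gamma_t\le\alpha_t/(1-\alpha_t)$, and $\gamma_s\gamma_t>1$ forces $\alpha_s+\alpha_t>1$.

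Choose points of differentiability with $f_s'(v_s)+f_t'(v_t)>1$, taking $v_s=v_t$ if $s=t$. Put $\lambda=e^{v_s-v_t}$ and
$$h_s=\tau q_s(\tau),\quad h_t=\frac\tau\lambda q_t\Big(\frac\tau\lambda\Big),\quad u(\tau)=q_s(\tau)q_t\Big(\frac\tau\lambda\Big),\quad c_*(\tau)=\frac1{\tau u(\tau)}.$$
For $c<c_*(\tau)$,
$$c\,h_sM_t(h_t)<1,\qquad c\lambda\,h_tM_s(h_s)<1.\tag{C.2}$$
By (C.1) and the product rule, $\int c_*|du|=H$, where $H=1/\mu_s+1/(\lambda\mu_t)$.

The continuous function $c_*$ has a positive derivative at $\tau=e^{v_s}$, and it can increase only when $u$ decreases. Hence $\bar c(\tau)=\sup_{\tau'\ge\tau}c_*(\tau')$ exceeds $c_*(\tau)$ on a set of positive $|du|$-measure. Let $u_*(c)=\inf\{u(\tau):c_*(\tau)>c\}$. This function is nondecreasing, and $u_*(c)\le u(\tau)$ for $c<\bar c(\tau)$. By Fubini's theorem,
$$\int_0^\infty\{1-u_*(c)\}\,dc\ge\int\bar c\,|du|>H.$$
Taking a lower Riemann sum, we find $0=c_0<c_1<\dots<c_n$ and $\tau_1,\dots,\tau_n$ such that $c_*(\tau_j)>c_j$ and
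$$\sum_j(c_j-c_{j-1})\{1-u(\tau_j)\}>H.\tag{C.3}$$

**Step 2. The model.** Choose type proportions with $w_s\mu_s=\lambda w_t\mu_t$; if $s=t$ there is a single type. Use $K$ uniform blocks and weights $\bar\theta_i\sim F_{t_i}$. Link nodes of types $s$ and $t$ with probability
$$\min\Big\{1,\ \frac{K\log K}N\,\kappa\,\bar\theta_i\bar\theta_j\Big(1+1\{z_i=z_j\}-\frac1K\Big)\Big\},\qquad\text{where }c=\kappa\phi(1)w_t\mu_t.$$
After the weights of each type are rescaled, this model satisfies (A1)–(A3).

**Step 3. An oracle passes a barrier.** For each type, partition a long interval $(0,R]$ into short cells, open on the left. Include among the endpoints the thresholds $h_s$ or $h_t$ belonging to every $\tau_j$. Discard the first cell, all cells of probability zero, and all nodes with $\bar\theta>R$.

An oracle can delete links at random so that each weight is replaced by the left endpoint of its cell. The result is model (3.2) with the cells as types. Up to a positive factor that does not depend on $c$, its score (5.1) is $cU(S)-H(S)$. Here $U(S)$ is the product of the two shares of total weight, after rounding, that $S$ holds in types $s$ and $t$. For $s=t$ it is the square of the one share. Also $0\le H(S)\le H$.

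For any $\delta'>0$, a fine enough partition gives $U\ge1-\delta'$ on the set of all cells. Let $V(c)$ be the maximal score. Then $V(0)=0$ and $V(c_n)\ge c_n(1-\delta')-H$. Moreover, $V'(c)=U(\mathcal C^-)$ for all but finitely many $c$.

Suppose that for every $j$ and every $c\in(c_{j-1},c_j)$, all cells of $\mathcal C^-$ lie above the thresholds of $\tau_j$. Then $V'\le u(\tau_j)$ on that interval, and so
$$\sum_j(c_j-c_{j-1})\{1-u(\tau_j)\}\le H+\delta'c_n.$$
For small $\delta'$ this contradicts (C.3).

We can therefore fix $c$ and thresholds satisfying (C.2) such that $\mathcal C^-$ contains a cell below the threshold of its type. None of these choices depends on $K$. By Theorem 1(a), the oracle's error fraction on this cell tends to zero as $K\to\infty$.

**Step 4. Local rules do not pass it.** By Lemma 1 we may work on the tree. Reveal the blocks of all nodes above their thresholds, and of the other nodes with probability $\epsilon_0$. This includes everything a local rule is told when $\theta_0$ is large.

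Let $a_r$ be the supremum, over types and weights below the threshold, of the best probability of guessing an unrevealed node's block from its subtree of depth $r$. Then $a_0=1/K$. We show that $a_r\le\epsilon_0$ implies $a_{r+1}=o(1)$ as $K\to\infty$, uniformly in $r$.

Take a type $s$ node with weight at most $h_s$ and block $b$. Its number of children is Poisson, with mean at most $ch_sK\log K/\phi(1)$. Let $\mathbf m$ be the posterior of one child's block given that child's data, under a uniform prior. Relative to their law under this prior, the child's data have density $1+W$, where $W=\mathbf m(b)-1/K$.

Write $E_0$ for expectation under this reference law. Since $E_0W=0$, the mean of $\log(1+W)$ under block $b$ is $E_0\phi(W)$. For a revealed child this is $(\phi(1)+o(1))/K$. For an unrevealed child, the bound $\phi(w)\le w^2$ and symmetry among blocks give
$$E_0\phi(W)\le E_0\mathbf m(b)^2=E_0|\mathbf m|^2/K\le a_r/K.$$
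In both cases the second moment of $\log(1+W)$ is at most $C/K$.

The total log likelihood ratio is a compound Poisson sum. Its variance is at most $C\log K$, and its mean is at most
$$ch_s\{M_t(h_t)+\epsilon_0+\epsilon_0/\phi(1)+o(1)\}\log K.$$
By (C.2), this is at most $(1-2\delta'')\log K$ for small fixed $\epsilon_0,\delta''>0$ and large $K$.

By a change of measure, any guess is correct and has likelihood ratio at most $K^{1-\delta''}$ with probability at most $K^{-\delta''}$. By Chebyshev's inequality, the likelihood ratio of the true block exceeds $K^{1-\delta''}$ with probability $O(1/\log K)$. The same argument applies to type $t$, using the second inequality in (C.2). Hence
$$a_{r+1}\le K^{-\delta''}+C/\log K.$$

For large $K$ this is below both $\epsilon_0$ and $\delta$, so the bound holds for all $r$ by induction. Every local rule therefore errs on a fraction at least $1-\delta$ of the cell found in Step 3. ∎

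## References

Abbe, E. and Sandon, C. (2015). Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609.

Banks, J., Moore, C., Neeman, J. and Netrapalli, P. (2016). Information-theoretic thresholds for community detection in sparse networks. arXiv:1607.01760.

Chin, B. and Sly, A. (2021). Optimal reconstruction of general sparse stochastic block models. arXiv:2111.00697.

Decelle, A., Krzakala, F., Moore, C. and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E* **84**, 066106.

Ding, J. and Du, H. (2023). Matching recovery threshold for correlated random graphs. *Ann. Statist.* **51**.

Gu, Y. and Polyanskiy, Y. (2023). Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688.

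Gulikers, L., Lelarge, M. and Massoulié, L. (2015). An impossibility result for reconstruction in a degree-corrected planted-partition model. arXiv:1511.00546.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* **60**, 919-942.

Karrer, B. and Newman, M. E. J. (2011). Stochastic blockmodels and community structure in networks. *Phys. Rev. E* **83**, 016107.

Krasnosel'skii, M. A. (1964). *Positive Solutions of Operator Equations*. Noordhoff.

Lee, D., Pernice, F., Rajaraman, A. and Zadik, I. (2025). The fundamental limits of recovering planted subgraphs. In *Conference on Learning Theory*.

Liu, S., Mohanty, S. and Raghavendra, P. (2021). On statistical inference when fixed points of belief propagation are unstable. arXiv:2101.10882.

Luby, M. G., Mitzenmacher, M., Shokrollahi, M. A. and Spielman, D. A. (2001). Efficient erasure correcting codes. *IEEE Trans. Inform. Theory* **47**, 569-584.

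Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64**, 5704-5725.

Méasson, C., Montanari, A. and Urbanke, R. (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory* **54**, 5277-5307.

Mossel, E., Neeman, J. and Sly, A. (2016). Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.* **26**, 2211-2256.

Picard, J.-C. and Ratliff, H. D. (1975). Minimum cuts and related problems. *Networks* **5**, 357-370.

Radicchi, F. (2013). Detectability of communities in heterogeneous networks. arXiv:1306.1102.

Sengupta, S. and Chen, Y. (2015). Spectral clustering in heterogeneous networks. *Statist. Sinica* **25**, 1081-1106.

Wang, Y. and Wang, J. (2026). Consistent hub community detection in ultra-sparse preferential-attachment networks. arXiv:2612.30402.

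Yu, Q. and Polyanskiy, Y. (2024). Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. *IEEE Trans. Inform. Theory* **70**.
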